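# A Solver for Consistent Sparse Systems of Full Column Rank that Competes with All Stable Weightings of the Simultaneous and Block-Iterative Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Ax=b$ be a consistent real system of full column rank. Let $A$ have $m$ non-zero entries, at most $s$ in a column and at most $t$ in a row. Many simultaneous and block-iterative algorithms have steps of the form

$$x_j^l=x_j^{l-1}+\sum_{i}\gamma^l_{ij}A_{ij}\big(b_i-(Ax^{l-1})_i\big).$$

Suppose that, in some monotone norm, every error vector can be halved by $k$ such steps, and that no run of consecutive steps among them has operator norm greater than $K$. The weights $\gamma^l_{ij}$ need not be separable or positive. They may change from step to step, and may even depend on the unknown error.

We give a randomized method that knows neither the weights nor the norm and solves the system in an expected number

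$$O(m\,s^2t\,K^2k\,\Lambda^8)$$

of real-arithmetic operations. Here $\Lambda$ is logarithmic in $m$, $k$, $K$, the distortion of the norm, a bound on the solution, the inverse accuracy and the inverse failure probability. When the matrix and the weights are non-negative, the factor $s^2t$ can be removed.

We show that block-dependent weights can outperform every scaling of the rows and columns by an arbitrarily large factor. We also give a least-squares rule for choosing non-separable weights. With enough test vectors, it attains at least half the contraction rate of any fixed weights, in any weighted Euclidean norm.

## 1 Introduction and Notation

We consider a system $Ax=b$ of $I$ real linear equations in $J$ unknowns, with $A$ large and sparse. Many of the iterative methods used for such systems in image reconstruction have the step

$$x_j^l=x_j^{l-1}+\sum_{i=1}^I\gamma^l_{ij}A_{ij}\big(b_i-(Ax^{l-1})_i\big),\tag{1.1}$$

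and differ only in the *weights* $\gamma^l_{ij}$. Let $s_j$ be the number of non-zero entries in column $j$. For Cimmino's method, the CAV [4] and the CARP1 [5], the reciprocals of the weights are, respectively,

$$I\sum_{j'}A_{ij'}^2,\qquad \sum_{j'}s_{j'}A_{ij'}^2,\qquad s_j\sum_{j'}A_{ij'}^2 .$$

A *block-iterative* method gives weight zero to the equations outside the current block.

Extending work of van der Sluis and van der Vorst [13], Byrne [2] bounds the largest singular value of the matrix with entries $\sqrt{\alpha_i}A_{ij}\sqrt{\beta_j}$. He deduces convergence for many methods with *separable* weights $\gamma_{ij}=\alpha_i\beta_j$. Two cases lie outside that theory: non-separable weights ([2], Section 4.1), and column weights that change with the block ([2], Section 5.3). The convergent block methods of [3, 8] avoid the second case by using the same column weights for all blocks.

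The purpose of the weights is speed. We ask whether the speed of the best weights, including those in the two excluded cases, can be attained without knowing them.

The step (1.1) multiplies the error by

$$T_l=\mathrm{Id}-H_l,\qquad (H_l)_{jj'}=\sum_i\gamma^l_{ij}A_{ij}A_{ij'}.\tag{1.2}$$

A norm on $\mathbb R^J$ is *monotone* if $|y|\le|z|$, entry by entry, implies $\|y\|\le\|z\|$. All weighted $\ell_p$ norms are monotone. A norm has *distortion* at most $\Delta$ if, after multiplication by a constant,

$$\|z\|_\infty\le\|z\|\le\Delta\|z\|_\infty .$$

**Definition 1.1** *Let $K\ge1$. The matrix $A$ admits $K$-stable halving in $k$ steps, in a given norm, if for every vector $z$ there are real weights $\gamma^1,\dots,\gamma^k$ such that*

$$\|T_k\cdots T_1z\|\le\tfrac12\|z\|,\qquad \|T_{l'}\cdots T_l\|\le K\quad(1\le l\le l'\le k).$$

*The second inequality refers to the operator norm.*

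The weights may depend on $z$, so line searches and greedy choices of equations are allowed, provided that they are stable. The methods proved convergent in [2] have $K=1$ in the norm

$$\|z\|_\beta^2=\sum_j\beta_j^{-1}z_j^2,$$

whose distortion is at most $(J\max\beta_j/\min\beta_j)^{1/2}$.

Our main result, Theorem 4.1, concerns consistent systems of full column rank that satisfy Definition 1.1 in some monotone norm. One randomized method solves every such system at the cost of $K^2k$ passes through the matrix, up to logarithmic factors and a factor depending on the row and column sparsity. The last factor is absent when the matrix and the weights are non-negative. Section 5.1 shows that this bound can be arbitrarily smaller than the condition number of every row and column scaling of $A$.

The closest earlier work concerns fixed diagonal scalings. Jambulapati et al. [7] compute a nearly optimal scaling of the rows alone, or of the columns alone. Up to logarithms, this takes $\kappa^3$ passes, where $\kappa$ is the optimal ratio of extreme singular values. They leave simultaneous row and column scaling open. Qu et al. [10] treat that case by semidefinite programming. The solver of Theorem 4.1 does not compute optimal weights.

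Several ingredients have a history. Lemma 3.1 adapts the method of Sidford and Tian [12], who combine proximal steps with coordinate sampling by local smoothness; see also Sherman [11]. Random test vectors are used to estimate errors in [9], and to fit multigrid interpolation by least squares in [1]. The row-by-row fit in Section 4.3 is also related to sparse approximate inverses [6]. The main new steps here are the bound of Theorem 2.1 and the random mixing in Section 3, which makes the unknown error statistically indistinguishable from known test errors.

Operation counts refer to exact real arithmetic. Square roots, exponentials, and uniform or Gaussian random numbers have unit cost. We do not treat rounding errors or inconsistent data, and we have not tried to reduce the logarithmic factors.

Except in Corollary 4.2, $A$ has rank $J$ and no zero row, and $Ax^*=b$. We assume that a bound on $\|x^*\|_2$ is known, and scale $b$ so that $\|x^*\|_2\le1$. We write $A_i$ for row $i$, $m$ for the number of non-zero entries, $s$ for the largest $s_j$, and $t$ for the largest number of non-zero entries in a row. The entrywise product is $y\circ z$. The condition number $\kappa(G)$ is the ratio of the largest to the smallest singular value of $G$.

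## 2 Some Upper Bounds for a Local Condition Number

Let $P_1,\dots,P_N$ be non-empty, possibly overlapping, sets of rows that together contain every row. We call them *patches*. A row vector $h$ is *local* if it is a linear combination of the rows in a single patch. Let $t_n$ be the number of columns in which some row of $P_n$ is non-zero, and put

$$q=\max_n|P_n|,\qquad \hat m=\sum_n|P_n|\,t_n .$$

Note that $\hat m\ge m$. For a vector $X\ge0$, let

$$\mathcal N(X)=\{z:\ |hz|\le\|h\circ X\|_2\ \text{ for every local } h\}.$$

Given a monotone norm, the *local condition number* $\chi$ is the least constant such that

$$\|z\|\le\chi\|X\|\qquad\text{for all }X\ge0\text{ and }z\in\mathcal N(X).\tag{2.1}$$

In this section we bound $\chi$. In the next we show that it controls the cost of solving the system.

**Lemma 2.1** *Let $H$ be a $J$ by $J$ matrix with local rows, and let $z\in\mathcal N(X)$. Then, in any monotone norm,*

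$$\|Hz\|\le\sqrt3\,\|H\|\,\|X\|.$$

**Proof:** Let $\varepsilon$ be a vector of independent random signs. For a row $h$ of $H$, put $\xi=h(\varepsilon\circ X)$. Then $\mathbb E\xi^2=\|h\circ X\|_2^2$ and $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. Hölder's Inequality gives

$$\mathbb E\xi^2\le(\mathbb E|\xi|)^{2/3}(\mathbb E\xi^4)^{1/3},$$

so that $\|h\circ X\|_2\le\sqrt3\,\mathbb E|\xi|$. Hence $|Hz|\le\sqrt3\,\mathbb E|H(\varepsilon\circ X)|$, entry by entry. Since the norm is monotone and convex,

$$\|Hz\|\le\sqrt3\,\mathbb E\|H(\varepsilon\circ X)\|\le\sqrt3\,\|H\|\,\|X\|.\qquad∎$$

**Theorem 2.1** *Suppose that $A$ admits $K$-stable halving in $k$ steps, in a monotone norm.*

*(a) For the patches $P_j=\{i:A_{ij}\ne0\}$, $j=1,\dots,J$, we have $\chi\le7K^2k$.*

*(b) If $A$ is non-negative and the weights can be taken non-negative, then, for the patches consisting of single rows, we have $\chi\le4K^2k$.*

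**Proof:** Let $z\in\mathcal N(X)$, and take the weights belonging to this $z$. We have the telescoping identity

$$\mathrm{Id}-T_k\cdots T_1=\sum_{l=1}^kT_k\cdots T_{l+1}H_l .$$

Applying it to $z$, we obtain

$$\tfrac12\|z\|\le K\sum_{l=1}^k\|H_lz\|.\tag{2.2}$$

Here every $H_l$ acts on the initial vector $z$, and $\|H_l\|\le1+K\le2K$.

For (a), Equation (1.2) shows that row $j$ of $H_l$ is a combination of the rows in $P_j$. Lemma 2.1 gives $\|H_lz\|\le2\sqrt3K\|X\|$. Therefore $\chi\le4\sqrt3K^2k\le 7K^2k$.

For (b), we have $|A_iz|\le\|A_i\circ X\|_2\le A_iX$. Each row of $H_l$ is a non-negative combination of the $A_i$, so $|H_lz|\le H_lX$. Therefore $\|H_lz\|\le2K\|X\|$, and (2.2) applies. ∎

The next bound concerns sparse preconditioners whose pattern is unknown. Call two rows *adjacent* if both are non-zero in some column.

**Theorem 2.2** *Let the patches be the connected sets of at most $q_0$ rows. Let $B$ be any matrix with $I$ columns and at most $q_0$ non-zero entries in each row. If $G=BA\,\mathrm{diag}(\sqrt{\beta_j})$ has rank $J$, then $\chi\le\sqrt{q_0}\,\kappa(G)$ in the norm $\|\cdot\|_\beta$.*

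**Proof:** Each row $h$ of $BA$ is a sum of at most $q_0$ local vectors with disjoint supports. For $z\in\mathcal N(X)$, Cauchy's Inequality gives $|hz|^2\le q_0\|h\circ X\|_2^2$. Summing over the rows,

$$\|BAz\|_2^2\le q_0\sum_j\beta_j^{-1}X_j^2\sum_iG_{ij}^2\le q_0\|G\|_2^2\|X\|_\beta^2 .$$

The left side is at least $\sigma_{\min}(G)^2\|z\|_\beta^2$. ∎

## 3 The Basic Convergence Theorem

**Theorem 3.1** *There is a randomized method whose input is $A$, $b$, the patches, numbers $\kappa,\Delta\ge1$, and numbers $\delta,p\in(0,1)$. It returns vectors $x$ and $X$ in an expected number*

$$O(q\,\hat m\,\kappa\,\Lambda^8),\qquad \Lambda=\log\frac{2\hat m\kappa\Delta}{\delta p},$$

*of operations, and has the following properties.*

*(a) With probability at least $1-p$, we have $|x-x^*|\le X$.*

*(b) Suppose that $\chi\le\kappa$ for some monotone norm of distortion at most $\Delta$. Then, with probability at least $1-p$, we have both $|x-x^*|\le X$ and $\|X\|_\infty\le\delta$.*

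Part (a) does not require $\kappa$ and $\Delta$ to be correct. The vector $X$ can therefore be used to decide whether they should be increased.

The proof uses three lemmas. The first two show how to improve an estimate when we have an entrywise bound on its error. The third supplies such bounds.

**Lemma 3.1** *Let $C$ have $\bar m$ non-zero entries, no zero column, and rows of Euclidean length one. Let $\eta,p\in(0,1)$. There is a randomized procedure that, for any $f$, returns a vector $u$ in an expected number*

$$O\Big(\bar m\,\eta^{-1}\log^3\frac{2\bar m}{\eta p}\Big)$$

*of operations. If $f=Cw$ for some $w$ with $\|w\|_\infty\le1$, then $\|Cu-f\|_\infty\le\eta$ with probability at least $1-p$.*

**Proof:** Let $c_j$ be the number of non-zero entries in column $j$ of $C$, and put $\|u\|_c^2=\bar m^{-1}\sum_jc_ju_j^2$. On the cube $\|u\|_\infty\le1$ we have $\|u\|_c\le1$. Define

$$\Phi(v)=\log\sum_i2\cosh v_i,\qquad \pi_i(v)=\frac{\cosh v_i}{\sum_{i'}\cosh v_{i'}} .$$

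The function $\Phi$ is convex, and is Lipschitz with constant one in the maximum norm. We have $\Phi(v)\ge\|v\|_\infty$ and $\Phi(0)\le\log2\bar m$. The Hessian of $\Phi$ is at most $\mathrm{diag}(\pi_i)$. If $\|v'-v\|_\infty\le2$, then $\pi_i(v')\le e^4\pi_i(v)$.

*The outer sequence.* Put

$$n_0=\lceil(1+\log2\bar m)/\eta\rceil,\qquad \zeta=(8n_0)^{-2},\qquad u^0=0,\qquad v^0=0.$$

For $n=0,\dots,n_0-1$, let $u^{n+1}$ be a point of the cube that minimizes

$$\phi(u)=\Phi(v^n+Cu-f)+\tfrac12\|u-u^n\|_c^2$$

over the cube to within $\zeta$. Put $v^{n+1}=v^n+Cu^{n+1}-f$.

Let $\hat u$ be the exact minimizer. By strong convexity, $\phi(u)\ge\phi(\hat u)+\frac12\|u-\hat u\|_c^2$ on the cube. Taking $u=u^{n+1}$ gives $\|u^{n+1}-\hat u\|_c\le\sqrt{2\zeta}$. Taking $u=w$ gives

$$\Phi(v^n)+\tfrac12\|w-u^n\|_c^2\ge\Phi(v^{n+1})-\zeta+\tfrac12\|w-\hat u\|_c^2 .$$

The cube has diameter two in this norm. Replacing $\hat u$ by $u^{n+1}$ therefore changes the last term by at most $2\sqrt{2\zeta}$. Thus $\Phi(v^n)+\frac12\|w-u^n\|_c^2$ increases by at most $4\sqrt\zeta=1/(2n_0)$ at each step, and

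$$\|v^{n_0}\|_\infty\le\Phi(v^{n_0})\le1+\log2\bar m .$$

The average $u$ of $u^1,\dots,u^{n_0}$ satisfies $Cu-f=v^{n_0}/n_0$, so it has the required accuracy.

*Minimizing $\phi$.* Start at $u^n$. At the current point $u$, evaluate $\pi_i$ at $v^n+Cu-f$, and put

$$\omega_j=\sum_i\pi_iC_{ij}^2+\frac{c_j}{\bar m}.$$

These numbers have sum two. In one *trial*, select column $j$ with probability $\omega_j/(2c_j)$, and do nothing with the remaining probability. Since $|C_{ij}|\le1$, for $|\tau|\le2$ we have

$$\phi(u+\tau e_j)\le\phi(u)+\tau\,\partial_j\phi(u)+\tfrac12e^4\omega_j\tau^2 .\tag{3.1}$$

Change $u_j$ by the $\tau$ that minimizes the right side subject to $|u_j+\tau|\le1$. Call the result of the trial $u^+$.

Let $d=\hat u-u$ and $\theta_j=c_j/(e^4\bar m\omega_j)$. Since $\theta_j\le1$, the choice $\tau=\theta_jd_j$ is feasible. When $j$ is selected, (3.1) therefore gives

$$\phi(u^+)-\phi(u)\le\theta_j\Big(d_j\,\partial_j\phi(u)+\frac{c_j}{2\bar m}d_j^2\Big).$$

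The product of $\theta_j$ and the probability of selecting $j$ is $1/(2e^4\bar m)$, for every $j$. Using strong convexity once more,

$$\mathbb E\phi(u^+)-\phi(u)\le\frac{\langle\nabla\phi(u),d\rangle+\frac12\|d\|_c^2}{2e^4\bar m}\le-\frac{\phi(u)-\phi(\hat u)}{2e^4\bar m}.$$

The initial gap is at most $\|C(u^n-\hat u)\|_\infty\le2\sqrt{\bar m}$. By Markov's Inequality, a fixed number $O(\bar m\log(2\bar mn_0/p))$ of trials reduces the gap to $\zeta$, except with probability $p/n_0$.

*The cost of a trial.* Keep the hyperbolic cosines in a binary tree of partial sums. For each row, store the cumulative sums of the $C_{ij}^2$. With probability one half, propose the column of a uniformly chosen non-zero entry. Otherwise, choose row $i$ with probability $\pi_i$, and propose column $j$ with probability $C_{ij}^2$. Accept the proposal with probability $1/c_j$.

This gives the required probabilities in $O(\log2\bar m)$ operations. An accepted proposal costs a further $O(c_j\log2\bar m)$. Since $\sum_jc_j\cdot\omega_j/(2c_j)=1$, the expected cost of a trial is $O(\log2\bar m)$. Multiplying by the number of trials and by $n_0$ completes the proof. ∎

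**Lemma 3.2** *Let $\epsilon,p\in(0,1)$. There is a randomized procedure that, given $X\ge0$ and the vector $Az$, returns a correction $d$ in an expected number*

$$O\Big(q\,\hat m\,\epsilon^{-1}\log^3\frac{2\hat m}{\epsilon p}\Big)$$

*of operations. If $|z|\le X$, then $z-d\in\mathcal N(\epsilon X)$ with probability at least $1-p$.*

**Proof:** For each patch, apply the Gram–Schmidt process to the vectors $A_i\circ X$, $i\in P_n$. This gives a matrix $C_n$ whose rows are an orthonormal basis of their span. Stack the $C_n$ to obtain

$$C=SA\,\mathrm{diag}(X),$$

where $S$ records the combinations used. Both $C$ and $S$ have at most $\hat m$ non-zero entries, and they are found in $O(q\hat m)$ operations.

Apply Lemma 3.1 with $f=S(Az)$ and $\eta=\epsilon/\sqrt q$, omitting any zero columns of $C$ and setting $u_j=0$ for those columns. Return $d=X\circ u$.

If $|z|\le X$, then $z=X\circ w$ with $\|w\|_\infty\le1$, and $f=Cw$. When the procedure of Lemma 3.1 succeeds, $\|C_n(w-u)\|_2\le\epsilon$ for every $n$. For local $h$, the vector $h\circ X$ lies in the row space of some $C_n$. Consequently,

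$$|h(z-d)|=|(h\circ X)(w-u)|\le\epsilon\|h\circ X\|_2 .\qquad∎$$

Call a random matrix $Z$ *spherical* if $ZO$ has the same distribution as $Z$ for every fixed orthogonal matrix $O$.

**Lemma 3.3** *Let $Z=(Z',V)$ be spherical, where $V$ has $R$ columns. Let $X_j$ be the Euclidean length of row $j$ of $V$. Let $Q$ be a uniformly distributed orthogonal matrix, independent of $Z$, whose order is the number of columns of $Z'$.*

*(a) Any given entry in row $j$ of $Z'$, or of $Z'Q$, exceeds $X_j$ in absolute value with probability at most $2^{-R/2}$.*

*(b) If $Y$ has the size of $Z'$ and is a function of $Z'Q$, $V$ and fresh random numbers, then $YQ^T$ is spherical.*

**Proof:** For each fixed orthogonal $O$, the pair $(Z'O,V)$ has the distribution of $(Z',V)$. Hence $(Z'Q,V)$ has that distribution and is independent of $Q$. In (b), the matrix $Y$ is therefore independent of $Q$. Since $Q^TO$ has the distribution of $Q^T$, assertion (b) follows.

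For (a), it now suffices to consider $Z'$. The direction of a non-zero row of $Z$ is uniformly distributed, like that of a standard Gaussian vector. For independent standard Gaussian variables $g_0,\dots,g_R$, the inequality $\mathbb P(|g_0|>a)\le e^{-a^2/2}$ gives

$$\mathbb P\big(g_0^2>g_1^2+\dots+g_R^2\big)\le\mathbb E\,e^{-(g_1^2+\dots+g_R^2)/2}=2^{-R/2}.\qquad∎$$

**Proof of Theorem 3.1:** Choose a positive integer $R=O(\Lambda)$ such that, with $M=1+R(R+1)$,

$$(R+1)JM\,2^{-R/2}\le p/4,\qquad 4\Delta\sqrt{JR}\,p^{-3/2}\,2^{-R}\le\delta .\tag{3.2}$$

Put $\epsilon=1/(2M\kappa)$.

*The method.* We maintain a matrix $W$ with $J$ rows. Its first column is an estimate of $x^*$. Its other columns are estimates of the solution of $Ax=0$. The matrix of errors is

$$Z=W-(x^*,0,\dots,0).$$

All columns of $Z$ but the first are known, and so is $AZ=AW-(b,0,\dots,0)$.

Initially, $W$ has $M$ columns. Its entries are independent Gaussian variables with mean zero and standard deviation $2/p$. For $r=0,\dots,R$, perform the following round.

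1. Remove the last $R$ columns of $W$. Let $X^r_j$ be the Euclidean length of row $j$ of the removed part. If $r=R$, return the one remaining column as $x$, together with $X=X^R$.
2. Let $Z'$ be the error matrix of the remaining columns. Draw a uniformly distributed orthogonal matrix $Q$, and compute $AZ'Q$.
3. Apply Lemma 3.2 to each column of $AZ'Q$, with the vector $X^r$, accuracy $\epsilon$, and failure probability $p/(4RM)$. Collect the corrections as the columns of $D$.
4. Replace $W$ by $W-DQ^T$.

The new error matrix is $YQ^T$, where $Y=Z'Q-D$.

*The cost.* There are at most $RM$ applications of Lemma 3.2. Each has expected cost $O(q\hat m\kappa M\Lambda^3)$. Since $M=O(\Lambda^2)$, their total cost is $O(q\hat m\kappa\Lambda^8)$. We obtain $Q$ by orthonormalizing a Gaussian matrix. This and the remaining work take $O(mM^2+M^3)$ operations per round, which is within the bound.

*An ideal run.* For the analysis only, add $x^*$ to the first column of the initial $W$. By Pinsker's Inequality, the two initial distributions differ in total variation by at most $p\|x^*\|_2/4\le p/4$. The probability of any event concerning the run therefore changes by at most $p/4$.

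In the ideal run, the initial error matrix has independent centered Gaussian entries of equal variance, so it is spherical. The matrix $Y$ is a function of $Z'Q$, the removed columns and fresh random numbers. By Lemma 3.3(b) and induction, the error matrix is spherical at the beginning of every round. This holds whether or not the corrections succeed.

By Lemma 3.3(a) and (3.2), except with probability $p/4$, both of the following hold:

- in every round $r<R$, every column $z$ of $Z'Q$ satisfies $|z|\le X^r$;
- in the last round, $|x-x^*|\le X^R$.

This proves (a).

*Decrease of the bounds.* Except with a further probability $p/4$, every application of Lemma 3.2 whose hypothesis holds succeeds. On these events, every column $y$ of $Y$ in round $r$ belongs to $\mathcal N(\epsilon X^r)$. In the norm of part (b), Inequality (2.1) gives $\|y\|\le\epsilon\kappa\|X^r\|$.

The number $X^{r+1}_j$ is at most the Euclidean length of row $j$ of $YQ^T$, which equals that of row $j$ of $Y$. Thus $X^{r+1}\le\sum_y|y|$, where the sum is over the columns of $Y$. It follows that

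$$\|X^{r+1}\|\le M\epsilon\kappa\|X^r\|=\tfrac12\|X^r\| .$$

Finally, $\mathbb E\|X^0\|_2^2=4JR/p^2$. Except with probability $p/4$, we therefore have $\|X^0\|_\infty\le4\sqrt{JR}\,p^{-3/2}$. Then, by (3.2),

$$\|X^R\|_\infty\le\Delta\,2^{-R}\|X^0\|_\infty\le\delta .$$

The three exceptional events and the change of initial distribution contribute at most $p$ in all. ∎

## 4 Simultaneous Iterative Algorithms

### 4.1 The General Iterative Scheme

We now combine the two previous sections.

**Theorem 4.1** *Let $A$ have full column rank, and let $Ax^*=b$ with $\|x^*\|_2\le1$. Suppose that $A$ admits $K$-stable halving in $k$ steps, in some monotone norm of distortion at most $\Delta$.*

*Given only $A$, $b$, $k$, $K$, $\Delta$ and $\delta,p\in(0,1)$, a randomized method returns $x$ with $\|x-x^*\|_\infty\le\delta$, with probability at least $1-p$. Its expected number of operations is*

$$O(m\,s^2t\,K^2k\,\Lambda^8),\qquad\Lambda=\log\frac{2mkK\Delta}{\delta p}.$$

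*If $A$ is non-negative and the weights can be taken non-negative, then $O(mK^2k\Lambda^8)$ operations suffice.*

**Proof:** For the patches of Theorem 2.1(a), we have $q=s$ and $\hat m\le\sum_js_j^2t\le mst$. Apply Theorem 3.1 with $\kappa=7K^2k$. In the non-negative case, use single rows as patches. Then $q=1$ and $\hat m=m$, and Theorem 2.1(b) applies. ∎

Running $k$ simultaneous steps with known weights costs a number of operations of order $mk$. For bounded $K$, the price of not knowing the weights is thus only the factor $\Lambda^8$, both for matrices of bounded sparsity and in the non-negative case.

The sparsity factor is unlikely to be removable for signed weights. For a non-singular matrix with no zero entry, the weights $\gamma_{ij}=(A^{-1})_{ji}/A_{ij}$ give $k=K=1$. A bound without any such factor would solve all these dense systems in nearly $J^2$ operations.

### 4.2 Sparse Preconditioners with Unknown Pattern

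**Corollary 4.1** *Fix $s$, $t$ and $q_0$. Suppose that there are positive numbers $\beta_j$, and a matrix $B$ with at most $q_0$ non-zero entries per row, such that $G=BA\,\mathrm{diag}(\sqrt{\beta_j})$ has rank $J$ and $\kappa(G)\le\kappa$. Let $\Delta\ge(J\max\beta_j/\min\beta_j)^{1/2}$.*

*Given $\kappa$ and $\Delta$, but neither $\beta$ nor the pattern of $B$, we can achieve $\|x-x^*\|_\infty\le\delta$, with probability at least $1-p$, in an expected number*

$$O\Big(m\,\kappa\,\log^8\frac{2m\kappa\Delta}{\delta p}\Big)$$

*of operations. For $q_0=1$, the implied constant is independent of $s$ and $t$.*

**Proof:** A row is adjacent to at most $st$ others. The connected sets of at most $q_0$ rows can therefore be listed in $O(I)$ operations, and they give $\hat m=O(I)$. For $q_0=1$, we have $\hat m=m$. Apply Theorems 2.2 and 3.1. ∎

The case $q_0=1$ contains all separable weights. Up to the logarithms, the bound is then the usual one for conjugate gradients on the normal equations with those weights known.

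### 4.3 Convergent Non-Separable Weights

The method of Section 3 is not itself of the form (1.1). At a higher set-up cost, and against a narrower class of competitors, we can produce actual weights. They can be reused for every right-hand side.

**The Least-Squares Rule:** Fix an integer $n$, and put $U_0=\mathrm{Id}$ and $U_l=T_l\cdots T_1$. To choose the weights of step $l$, draw $n$ fresh standard Gaussian vectors $g$. Run the previous steps to obtain the test errors $z=U_{l-1}g$. Separately for each $j$, choose the $\gamma^l_{ij}$ to minimize the sum, over the $n$ test errors, of

$$\Big(z_j-\sum_i\gamma^l_{ij}A_{ij}(Az)_i\Big)^2 .$$

The weights of the first $l$ steps are found in $O(nml(l+s))$ operations.

**Theorem 4.2** *Suppose that some fixed real weights give a step $T$ with $\|T\|_\beta^2\le1-\mu$, for some positive $\beta$ and some $\mu\in(0,1]$. If $n\ge s+1+2s/\mu$, then the least-squares rule gives*

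$$\mathbb E\|U_l\|_2^2\le J\,\frac{\max\beta_j}{\min\beta_j}\Big(1-\frac\mu2\Big)^l .$$

*In particular, with probability one, the iteration (1.1) with these weights converges to the solution for every consistent $b$ and every $x^0$.*

**Proof:** Condition on $U_{l-1}$, fix $j$, and let $z=U_{l-1}g$. The variables $(Az)_i$ with $A_{ij}\ne0$ span a space of centered Gaussian variables of dimension $d\le s$. Let $\xi=(\xi_1,\dots,\xi_d)$ be an orthonormal basis of this space. Write

$$z_j=a\cdot\xi+\nu_j\xi_0,$$

where $\xi_0$ is standard Gaussian and independent of $\xi$.

A choice of weights subtracts some combination $\hat a\cdot\xi$ from $z_j$, and every $\hat a$ is possible. Row $j$ of $U_l$ then has squared length $\nu_j^2+\|\hat a-a\|_2^2$. In particular, $\nu_j^2$ is at most the squared length of row $j$ of $TU_{l-1}$.

The rule takes $\hat a$ to be the ordinary least-squares estimate of $a$. Let $\Xi$ be the $n$ by $d$ matrix of samples of $\xi$. Each diagonal entry of $(\Xi^T\Xi)^{-1}$ is the reciprocal of a chi-squared variable with $n-d+1$ degrees of freedom. Hence

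$$\mathbb E\|\hat a-a\|_2^2=\nu_j^2\,\mathbb E\,\mathrm{tr}(\Xi^T\Xi)^{-1}=\frac{d\,\nu_j^2}{n-d-1}\le\frac\mu2\nu_j^2 .$$

Let $F(U)=\sum_{j,j'}\beta_j^{-1}U_{jj'}^2$, which is the sum of the squared $\beta$-norms of the columns of $U$. Summing over $j$, we obtain

$$\mathbb E\big[F(U_l)\mid U_{l-1}\big]\le\Big(1+\frac\mu2\Big)F(TU_{l-1})\le\Big(1-\frac\mu2\Big)F(U_{l-1}).$$

The bound follows from $F(\mathrm{Id})\le J/\min\beta_j$ and $\|U\|_2^2\le(\max\beta_j)F(U)$. The expectations have a finite sum over $l$, so $U_l\to0$ with probability one. ∎

Every matrix of full column rank satisfies the hypothesis for some $\mu>0$, by Landweber's method. Since the resulting iteration is linear, it can also be transposed.

**Corollary 4.2** *Let $A$ have full row rank and no zero column. Suppose that some fixed weights multiply $\sum_i\alpha_i(b-Ax)_i^2$ by at most $1-\mu$ in one step, for every $x$ and $b$, where the $\alpha_i$ are positive and $\mu\in(0,1]$. Apply the least-squares rule to $A^T$ for $l$ steps, with $n\ge t+1+2t/\mu$, and use the transposed weights in (1.1) in reverse order. Then*

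$$\mathbb E\|b-Ax^l\|_2^2\le I\,\frac{\max\alpha_i}{\min\alpha_i}\Big(1-\frac\mu2\Big)^l\|b-Ax^0\|_2^2 .$$

**Proof:** With $B_{ji}=\gamma_{ij}A_{ij}$, a step multiplies the residual by $\mathrm{Id}-AB$. The transpose $\mathrm{Id}-B^TA^T$ is the error operator of a step for $A^T$. It has the same operator norm in the dual norm, whose square is $\sum_i\alpha_i^{-1}y_i^2$. Theorem 4.2 therefore applies to $A^T$. The reversed steps multiply the residual by $U_l^T$. ∎

## 5 Block-Iterative Algorithms

Theorem 4.1 covers block-iterative methods with block-dependent weights. In that case $k$ counts block steps, not sweeps. We now compare such weights with fixed separable ones.

### 5.1 Block-Dependent Weights Can Be Arbitrarily Faster

For $0<\eta<1$, let

$$E=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad F=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad A_\eta=\begin{pmatrix}\eta F&E\\-E&\eta F\end{pmatrix}.$$

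**Theorem 5.1** *Let $A'$ have full column rank, with $\|A'\|_2\le1$, and let $A=A_\eta\otimes A'$.*

*(a) There are two blocks, and positive column weights for each block, such that both steps are non-expansive in the Euclidean norm and one sweep multiplies the error by $\mathrm{Id}_4\otimes(\mathrm{Id}-A'^TA')$, whatever the value of $\eta$.*

*(b) For all positive $\alpha_i$ and $\beta_j$, the matrix $G$ with entries $\sqrt{\alpha_i}A_{ij}\sqrt{\beta_j}$ has $\kappa(G)\ge1/(2\eta)$.*

**Proof:** Take the upper and lower halves of the rows as blocks. In the first block, give the two halves of the columns the weights $\eta^{-2}$ and $1$. In the second block, give them the weights $1$ and $\eta^{-2}$. Since $E$ and $F$ are complementary orthogonal projections,

$$H_1=\mathrm{diag}(F,E)\otimes A'^TA',\qquad H_2=\mathrm{diag}(E,F)\otimes A'^TA'.$$

Both matrices are symmetric, with eigenvalues in $[0,1]$, and $H_2H_1=0$. This proves (a).

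For (b), let $y=e_1\otimes e_1$ and $y'=e_3\otimes e_1$, and put

$$z=(e_1-e_2)\otimes e_1,\qquad z'=(e_3-e_4)\otimes e_1 .$$

Direct multiplication gives $|Az|\le2\eta|Ay'|$ and $|Az'|\le2\eta|Ay|$. Since $|y|\le|z|$ and $|y'|\le|z'|$, we obtain

$$\sigma_{\min}(G)\|y\|_\beta\le2\eta\|G\|_2\|y'\|_\beta,\qquad \sigma_{\min}(G)\|y'\|_\beta\le2\eta\|G\|_2\|y\|_\beta .$$

Multiplying these inequalities proves (b). ∎

For these matrices, Theorem 4.1 applies with $K=1$, $\Delta=\sqrt J$ and $k=2\lceil\sigma_{\min}(A')^{-2}\rceil$. Its operation count is independent of $\eta$, while the best diagonally scaled condition number tends to infinity as $\eta\to0$.

### 5.2 The Non-Negative Case

The preceding example relies on cancellation. For non-negative matrices and predetermined non-negative weights, no such separation occurs in the weighted Euclidean norms.

**Theorem 5.2** *Let $A$ be non-negative. Suppose that one sequence of non-negative weights, the same for all $z$, satisfies Definition 1.1 in the norm $\|\cdot\|_\beta$. Then there are $\alpha_i\ge0$ such that the matrix $G$ with entries $\sqrt{\alpha_i}A_{ij}\sqrt{\beta_j}$ has rank $J$ and $\kappa(G)\le5K^2k$.*

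**Proof:** After a diagonal change of variables, we may assume that every $\beta_j=1$. Stack $H_1,\dots,H_k$ to obtain $H=BA$, where $B$ is non-negative. By (2.2) and the bound $\|H_l\|_2\le2K$,

$$\|z\|_2\le2K\sqrt k\,\|Hz\|_2,\qquad\|H\|_2^2\le4K^2k .$$

Let $\lambda=6K^2k$ and $X=(\lambda\,\mathrm{Id}-H^TH)^{-1}\mathbf 1$, where $\mathbf 1$ is the vector of ones. The Neumann series shows that $X>0$, and we have $H^THX\le\lambda X$. Put

$$\alpha_i=\frac{(B^THX)_i}{(AX)_i}.$$

For each row $r$ of $H$, Cauchy's Inequality gives

$$(Hz)_r^2\le(HX)_r\sum_iB_{ri}\frac{(Az)_i^2}{(AX)_i}.$$

Summing over $r$ gives $\|Hz\|_2\le\|Gz\|_2$. Hence $\sigma_{\min}(G)\ge1/(2K\sqrt k)$.

On the other hand,

$$G^TGX=A^TB^THX=H^THX\le\lambda X .$$

Since $G^TG$ is non-negative and $X$ is positive, no eigenvalue of $G^TG$ is larger than $\lambda$. Therefore $\kappa(G)\le2\sqrt6\,K^2k\le5K^2k$. ∎
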